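\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\hw}{\widehat w}
\newcommand{\hu}{\widehat u}
\newcommand{\vt}{\mathbin{\overline\otimes}}

\begin{document}
\title{Quantum Diffusions with a Unique Nondemolition Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algebra of all adapted nondemolition observables is studied for Belavkin's Markov quantum diffusion with one-dimensional observation over a factor. For a factor of type I it is as large as the algebra of the noise, and the observer has a choice of incompatible detectors. It is shown that over other factors the observation can be unique: every adapted nondemolition observable is then a function of the given output process.

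The algebra is computed for linear diffusions in Gaussian factor representations of the canonical commutation relations. If the drift is bounded, the observation is unique exactly when the iterated commutators of the drift with the diffusion derivation span an infinite-dimensional space modulo commutators with fields. Examples with unbounded drift are given in which uniqueness ends at a finite time, determined by a Beurling--Malliavin density.

The spin-$\frac12$ Heisenberg magnet on $\mathbf Z^d$, at infinite temperature and any unsaturated magnetisation, is considered in a spatially periodic longitudinal field which is white noise in time. Its observation is unique if and only if the field is not uniform. The same holds for every periodic finite-range interaction which conserves the magnetisation and whose one-particle hopping connects precisely the nearest neighbours.
\end{abstract}

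\maketitle
\tableofcontents

\section{Introduction}

Quantum filtering theory conditions the state of an open system on an output process $Y$ which commutes with the present and future observables of the system. Belavkin \cite{Bel} formulated this nondemolition principle for quantum diffusion over an arbitrary algebra $\A$. He also found the general Markov diffusion with one noise whose output is a signal plus white noise. It is described by the measured observable $G$ and by two $*$-derivations of $\A$: a drift $\beta$, and a diffusion derivation $\alpha$ which is driven by the measurement error. In the language of \cite{WM}, $\alpha$ feeds the record back into the system. The output $Y$ is one of the data of this theory. In the present article we ask whether the diffusion can determine it. \emph{Can it happen that there is nothing else to observe?}

Let us first see why this does not happen in ordinary quantum mechanics. If $\alpha=i[S,\cdot\,]$ with $S=S^*\in\A$, the conjugate quadratures $\hw,\hu$ of the noise give two outputs,
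\[
\dd Y=G(t)\,\dd t+\dd\hw_t,\qquad \dd Y'=S(t)\,\dd t+\dd\hu_t .
\]
Both are nondemolition, and they do not commute, so the observer has to choose. In an infinite system $S$ may be an extensive quantity which is not an observable, and then the formula for $Y'$ has no meaning. This does not yet imply uniqueness. For instance, if $G=0$ and $\beta=0$, the divergent term cancels from $\int f\,\dd Y'$ whenever $\int f\,\dd t=0$. To exclude all such cancellations, linear or not, one has to find the algebra $\N_t$ of \emph{all} nondemolition observables available at time $t$. We call the observation unique if $\N_t$ consists of the functions of $Y(r)$, $r\le t$. Throughout, $\A$ is a factor, so that the system has no classical observables of its own.

In Section 2 the algebra $\N_t$ is expressed, for bounded $G$, through the flow of random automorphisms generated by $\alpha$ and $\beta$. Uniqueness is impossible if this flow comes from a finite-dimensional Lie group. In Section 3 the algebra is found for linear diffusions of the canonical commutation relations. For bounded drift there is an alternative: either the centre of $\N_t$ is generated by finitely many integrals $\int f\,\dd Y$, or the observation is unique at all times (Theorem 1). For unbounded drift uniqueness can hold up to a critical time and fail afterwards.

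The main result, Theorem 2, concerns interacting spins. Consider the Heisenberg magnet on $\mathbf Z^d$ in the infinite temperature representation with density $\varrho\in(0,1)$ of up spins, and let $\alpha$ be generated by a periodic longitudinal field. If the field is uniform, the centre of $\N_t$ retains only one phase of the record. If it is not uniform, $\N_t$ is commutative for every $t$, and the observation is unique. The theorem also allows periodic nonzero nearest-neighbour hopping amplitudes and periodic finite-range many-body terms conserving the magnetisation. It follows that an injective factor with separable predual carries a diffusion with a unique observation if and only if it is not of type I.

The freedom in the choice of a detector has been studied for systems of type I. Wiseman and Di\'osi \cite{WD} parametrised the diffusive observations, Wiseman and Gambetta \cite{WG} proposed tests of the dependence of quantum trajectories on the detector, and Brown, Macieszczak and Jack \cite{BMJ} determined when different counting measurements give the same trajectories. The closest algebraic work known to us is that of Margetts and Srinivasan \cite{MS}, who proved that several $E_0$-semigroups on II$_1$ factors have trivial gauge group, and the theory of strictly outer actions \cite{Vaes}, in which a locally compact group takes the place of our path space. The idea that observables at infinity make a measurement result classical is due to Hepp \cite{Hepp}. Here it is applied, at a finite time, to a whole Brownian trajectory. We know of no earlier computation of $\N_t$ for these diffusions with outer $\alpha$.

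The proof of Theorem 2 requires the recovery of a Brownian path from the lattice evolution at one instant. Related uniqueness theorems concern the full signature of the path \cite{LQ}, the final propagator in $\mathbf R^d$ \cite{CR}, and discrete Schr\"odinger evolutions with bounded potentials \cite{JLMP}. The lemma needed for a white noise potential is proved in the Appendix. Its outline is that of the Phragm\'en--Lindel\"of proofs of the Borg--Marchenko theorem, as in \cite{Ben}. We do not obtain a criterion for arbitrary lattice interactions.

\section{Quantum diffusion and its nondemolition algebra}

\noindent\textbf{2.1. Basic notation.} Let $\A$ be a factor in a separable Hilbert space $\mathrm H$. Let $\F=\F_t\otimes\F_{[t}$ be the Fock space over $L^2(\mathbf R_+)$, split at time $t$, and put $\A_t=\A\vt B(\F_t)$. The quadratures
\[
\hw_t=\widehat a_t+\widehat a_t^*,\qquad \hu_t=\tfrac i2(\widehat a^*_t-\widehat a_t)
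\]
have the Ito table $(\dd\hw)^2=4(\dd\hu)^2=\dd t$, $\dd\hw\,\dd\hu=-\dd\hu\,\dd\hw=\frac i2\dd t$. Their integrals against real functions satisfy $[\hw(f),\hu(g)]=i\langle f,g\rangle$.

We identify $\F$ with $L^2(\Omega,\mathbf P)$, where $\mathbf P$ is the Wiener measure on the continuous paths $w$ with $w_0=0$, so that $\hw_t$ is multiplication by $w_t$. The bounded measurable functions of $w|[0,t]$ form a maximal abelian subalgebra $\W_t$ of $B(\F_t)$. The von Neumann algebra generated by unbounded self-adjoint operators is understood to be the one generated by their unitary groups.

\medskip\noindent\textbf{2.2. The diffusion.} The time-homogeneous diffusion with observation of \cite[Corollary 1]{Bel} is a family of representations $X(t)=\iota_t(X)$ of $\A$ in $\A_t$, together with an output $Y$, such that
\begin{equation}\label{flow}
\begin{aligned}
\dd X(t)+\iota_t(\gamma(X))\,\dd t&=\iota_t(i[G,X])\,\dd\hu_t-\iota_t(\alpha(X))\,\dd\hw_t,\\
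\dd Y(t)&=\iota_t(G)\,\dd t+\dd\hw_t,
\end{aligned}
\end{equation}
where
\[
\gamma(X)=\tfrac18[G,[G,X]]+\tfrac12\big(G\alpha(X)+\alpha(X)G\big)-\tfrac12\alpha^2(X)-\beta(X).
\]
Our derivations are unbounded, so we specify the solution as follows.

A \emph{random evolution} is a family of automorphisms $\theta_t(w)$ of $\A$ which is a Borel function of $w|[0,t]$, is pointwise ultraweakly continuous in $t$, and satisfies
\[
\theta_0=\mathrm{id},\qquad \theta_{t+r}(w)=\theta_t(w)\circ\theta_r(w_{t+\cdot}-w_t).
\]
We regard $\theta_t$ as a representation of $\A$ in $\A\vt\W_t$. It \emph{corresponds to} $\alpha,\beta$ if it solves (\ref{flow}) with $G=0$ on a weakly dense $*$-subalgebra. Let $\Theta_t$ be the endomorphism of $\A\vt B(\F)$ which acts as $\theta_t$ on $\A$ and as the time shift on $B(\F)$.

Let $G=G^*\in\A$. We use the Evans--Hudson perturbation theorem \cite{EH} in the form proved in \cite[Sections 4, 5]{BLS} for an arbitrary quantum stochastic flow on a von Neumann algebra. It states that the equation
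\[
\dd V_t^*=-\big(i\theta_t(G)\,\dd\hu_t+\tfrac18\theta_t(G)^2\dd t\big)V_t^*,\qquad V_0=I,
\]
has a unitary solution $V_t\in\A_t$, and that $V_{t+r}=V_t\Theta_t(V_r)$. By the Ito table,
\begin{equation}\label{sol}
\iota_t(X)=V_t\theta_t(X)V_t^*,\qquad Y(t)=V_t\hw_tV_t^*
\end{equation}
satisfy (\ref{flow}). In Sections 2 and 4 a diffusion means a pair (\ref{sol}). The algebra generated by $Y(r)$, $r\le t$, is denoted by $\B_t$.

\medskip\noindent\textbf{2.3. The nondemolition algebra.} An adapted process $Y'$ is nondemolition in the sense of \cite{Bel} if $Y'(t)$ commutes with $X(s)$ for all $s\ge t$. All such processes are described by one family of algebras.

\medskip\noindent\textbf{Definition 1.} The \emph{nondemolition algebra} at time $t>0$ is
\[
\N_t=\{Z\in\A_t\mid [Z,X(s)]=0\ \text{ for all }X\in\A,\ s\ge t\}.
\]
Its centre is denoted by $\Z_t$. The observation is called \emph{unique on} $[0,t]$ if $\N_t=\B_t$.

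\medskip
The centre is the intersection of the maximal abelian subalgebras of $\N_t$. Thus it is the part of the record which belongs to every maximal nondemolition observation.

Put $\M_t=\theta_t(\A)'\cap\A_t$. Let $\CC_t\subseteq\W_t$ be generated by the functions $w\mapsto\varphi(\theta_t(w)X)$, where $\varphi\in\A_*$ and $X\in\A$. By the Lusin--Souslin theorem, $\CC_t=\W_t$ if and only if $w|[0,t]\mapsto\theta_t(w)$ is one-to-one on a Borel set of full measure.

\medskip\noindent\textbf{Proposition 1.} For every diffusion (\ref{sol}),
\[
\N_t=\iota_t(\A)'\cap\A_t=V_t\M_tV_t^*,\qquad \B_t=V_t\W_tV_t^* .
\]
For every von Neumann algebra $\CC$ with $\CC_t\subseteq\CC\subseteq\W_t$,
\begin{equation}\label{comm}
\M_t\cap\CC'=I\otimes\big(\CC'\cap B(\F_t)\big).
\end{equation}
In particular, $\B_t$ is maximal abelian in $\N_t$ and contains $\Z_t$. Uniqueness on $[0,t]$ is equivalent to commutativity of $\N_t$, and does not depend on $G$. If $\A$ is of type I, then $\N_t\simeq B(\F_t)$.

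\medskip
\textsc{Proof.} An operator $Z\in\M_t$ commutes with $\theta_t(\A)$ and with $B(\F_{[t})$, hence with the range of $\Theta_t$. For $s\ge t$ this range contains $\theta_s(\A)$ and $V_t^*V_s$. Therefore $V_tZV_t^*=V_sZV_s^*$ commutes with $\iota_s(\A)$. This gives
\[
V_t\M_tV_t^*\subseteq\N_t\subseteq\iota_t(\A)'\cap\A_t=V_t\M_tV_t^* .
\]
Since $\W_r\subseteq\M_r$, the same argument shows that $Y(r)=V_t\hw_rV_t^*$ for $r\le t$.

The formula $F(w)\mapsto\theta_t(w)F(w)$ defines an automorphism of $\A\vt\CC$ which fixes $\CC$ and takes $\A$ to $\theta_t(\A)$. Hence $\theta_t(\A)$ and $\CC$ generate $\A\vt\CC$. Taking commutants in $\A_t$, and using the fact that $\A$ is a factor, we obtain (\ref{comm}). For $\CC=\W_t$ it reads $\M_t\cap\W_t'=\W_t$, which is the required maximality.

If $\A$ is of type I, then $\theta_t(w)=\mathrm{Ad}\,U(w)$ for a measurable family of unitaries in $\A$, and $\M_t=U(I\otimes B(\F_t))U^*$. The proposition is proved.

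\medskip\noindent\textbf{Remark 1.} If the observation is unique, no generalised measurement can avoid it either: operators $K_j\in\A_t$ such that $\sum_jK_j^*X(t)K_j=X(t)$ for all $X\in\A$ necessarily belong to $\B_t$.

Indeed, expanding the sum gives $\sum_j[X(t),K_j]^*[X(t),K_j]=0$, so that $K_j\in\N_t$.

\medskip\noindent\textbf{Remark 2.} If $\theta$ is generated by two elements of the Lie algebra of a finite-dimensional Lie group acting on $\A$, the observation is not unique, whether or not the action is outer.

Indeed, by (\ref{comm}) uniqueness implies $\CC_t=\W_t$. Now $\theta_t(w)$ is the action of a group element $g(w)$, and $g$ is a $C^1$ function of the continuous path $w$, because the substitution $\theta_t=\theta^0_t\circ e^{-w_t\alpha}$ reduces the stochastic equation to an ordinary one. Let the group have dimension $n$, and split off $n+1$ Gaussian coordinates of $w$. By Fubini's theorem we would obtain a $C^1$ map of $\mathbf R^{n+1}$ into the group which is one-to-one outside a null set. This contradicts the constant rank theorem near a point of maximal rank.

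For $\beta=0$ a second output can be written down, using a transformation of Brownian motion due to Jeulin and Yor \cite{JY}. The function $f_t(r)=1-\ln(t/r)$ on $(0,t]$ has integral zero. Hence $\hu(f_t)$ commutes with $\hw_t$, and $V_t\hu(f_t)V_t^*$ is a commutative nondemolition process. It does not commute with $Y$.

\section{Linear quantum diffusion with an outer derivation}

Let $\Xi$ be a real separable Hilbert space, and let $\mathbf s$ be an injective skew-symmetric operator in $\Xi$ with $\|\mathbf s\|\le2$. As in \cite{Bel}, the relations
\[
[R(\xi),R(\eta)]=i\langle\xi,\mathbf s\eta\rangle
\]
have a Gaussian representation with covariance $\langle\xi,\eta\rangle$. It is obtained by embedding $\Xi$ isometrically in a complex Hilbert space and restricting the Fock representation. Let $\A$ be generated by the fields $R(\xi)$.

We use Araki's theorem \cite{Ar}. If $W(\mathcal X)$ denotes the algebra generated by the Fock fields of a real subspace $\mathcal X$, then $W(\mathcal X)=W(\overline{\mathcal X})$, and for closed $\mathcal X_2$
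\begin{equation}\label{araki}
W(\mathcal X_1)'\cap W(\mathcal X_2)=W(\mathcal X_1^\circ\cap\mathcal X_2),
\end{equation}
where $\mathcal X_1^\circ$ is the symplectic complement. In particular $\A$ is a factor. Also $\A_t=W(\mathcal X_t)$, where $\mathcal X_t$ is the closed space of fields $R(\xi)+\hw(f)+\hu(g)$ with $\xi\in\Xi$ and $f,g\in L^2(0,t)$. In this section $L^2(0,t)$ consists of real functions.

Let $T_t=e^{tK}$ be a strongly continuous group in $\Xi$ with $T_t^\top\mathbf sT_t=\mathbf s$, and let $a,\zeta\in\Xi$. We take
\[
\beta(R(\eta))=R(K\eta),\qquad \alpha(R(\eta))=-\langle a,\eta\rangle I,\qquad G=R(\zeta).
\]
The derivation $\alpha$ has the form $i[R(\xi),\cdot\,]$ if and only if $a\in\mathbf s\Xi$. Only such derivations occur in the linear theory of \cite{Bel}. This is no restriction if $\dim\Xi<\infty$, but in general $\mathbf s$ is not onto.

Equations (\ref{flow}) become
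\begin{align*}
\dd R(t,\eta)&=R(t,K\eta)\,\dd t+\langle a,\eta\rangle\,\dd Y(t)+\langle\mathbf s\zeta,\eta\rangle\,\dd\hu_t,\\
\dd Y(t)&=R(t,\zeta)\,\dd t+\dd\hw_t .
\end{align*}
Although $G$ is unbounded, they can be solved explicitly. Let $\eta_t$ be the orbit of $\eta$ under the group generated by $K+\langle a,\cdot\,\rangle\zeta$, and put
\begin{equation}\label{lin}
R(t,\eta)=R(\eta_t)+\int_0^t\big(\langle a,\eta_{t-r}\rangle\,\dd\hw_r+\langle\mathbf s\zeta,\eta_{t-r}\rangle\,\dd\hu_r\big).
\end{equation}
We write $Y(f)=\int f\,\dd Y=\int f(r)R(r,\zeta)\,\dd r+\hw(f)$. Duhamel's formula $\eta_t=T_t\eta+\int_0^t\langle a,T_{t-r}\eta\rangle\zeta_r\,\dd r$ transforms (\ref{lin}) into
\begin{equation}\label{mild}
R(t,\eta)=R(T_t\eta)+\int_0^t\big(\langle a,T_{t-r}\eta\rangle\,\dd Y(r)+\langle\mathbf s\zeta,T_{t-r}\eta\rangle\,\dd\hu_r\big).
\end{equation}
Definition 1 is now applied with the Weyl operators $e^{iR(s,\eta)}$ in place of $X(s)$.

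\medskip\noindent\textbf{Proposition 2.} For $\xi,\eta\in\Xi$ and $f,f'\in L^2(0,t)$,
\[
[R(t,\xi),R(t,\eta)]=i\langle\xi,\mathbf s\eta\rangle,\qquad [R(t,\eta),Y(f)]=0=[Y(f),Y(f')].
\]

Indeed, for $\xi,\eta$ in the domain of $K$,
\[
\frac{\dd}{\dd t}\langle\xi_t,\mathbf s\eta_t\rangle=\langle\mathbf s\zeta,\xi_t\rangle\langle a,\eta_t\rangle-\langle a,\xi_t\rangle\langle\mathbf s\zeta,\eta_t\rangle .
\]
This cancels the commutator of the noise terms in (\ref{lin}), and the first relation follows by continuity. For $r\le t$ the difference $R(t,\eta)-R(r,\eta_{t-r})$ involves only the noise after time $r$. Hence $[R(t,\eta),R(r,\zeta)]=i\langle\eta_{t-r},\mathbf s\zeta\rangle$, whereas
\[
[R(t,\eta),\hw(f)]=-i\int_0^tf(r)\langle\mathbf s\zeta,\eta_{t-r}\rangle\,\dd r .
\]
This proves the second relation. The third follows from it, since $[Y(f),Y(f')]$ is the integral over $r$ of $[R(r,\zeta),\,f(r)Y(f'1_{[0,r]})-f'(r)Y(f1_{[0,r]})]$.

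\medskip
For $h\in L^2(0,t)$ put
\[
a_t(h)=\int_0^th(r)\,T_{t-r}^\top a\,\dd r,\qquad g_h(r)=h(r)-\int_0^r\langle a,T_{r-s}\zeta\rangle h(s)\,\dd s,
\]
and let $D_t=\{h\in L^2(0,t)\mid a_t(h)\in\mathbf s\Xi\}$.

\begin{theorem}
Consider the linear diffusion (\ref{lin}), with $\mathbf s$ injective, and let $t>0$.

{\rm(i)} The algebra $\N_t$ is generated by $\B_t$ and the fields
\[
\hu(g_h)-R\big(t,\mathbf s^{-1}a_t(h)\big),\qquad h\in D_t .
\]
Its centre is generated by the $Y(f)$ with $f\perp D_t$. The observation is unique on $[0,t]$ if and only if $D_t=\{0\}$.

{\rm(ii)} Suppose that $K$ is bounded. Let $n\le\infty$ be the dimension of the span of the vectors $(K^\top)^ja$, $j\ge0$, in the algebraic quotient $\Xi/\mathbf s\Xi$. If $n=\infty$, the observation is unique on $[0,t]$. If $n<\infty$, it is not unique, and $\Z_t$ is generated by the $Y(f)$ for which
\[
p(-\dd/\dd r)f=0\quad\text{on }(0,t),
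\]
where $p$ is the monic polynomial of degree $n$ with $p(K^\top)a\in\mathbf s\Xi$.
\end{theorem}

Up to sign, $(K^\top)^ja$ is the vector of the derivation $(\mathrm{ad}\,\beta)^j\alpha$. Thus $n$ is the dimension spanned by these derivations modulo commutators with fields.

\medskip
\textsc{Proof.} First we show that every field in $\mathcal X_t$ has the form
\begin{equation}\label{F}
F=R(t,\xi)+Y(f)+\hu(g).
\end{equation}
By (\ref{mild}) and the invertibility of $T_t$, the linear space of such fields contains every $R(\xi)$. Write (\ref{mild}) for $R(r,\zeta)$ and integrate against $f(r)\,\dd r$. We see that this space contains $\int f(r)R(r,\zeta)\,\dd r$, and so it contains $\hw(f)$, as required.

Define $h\in L^2(0,t)$ by $[Y(f'),\hu(g)]=i\langle f',h\rangle$ for all $f'$. By (\ref{mild}),
\[
[R(r,\eta),\hu(g)]=i\int_0^r\langle a,T_{r-s}\eta\rangle h(s)\,\dd s .
\]
Substituting this, with $\eta=\zeta$, into the definition of $h$ gives $g=g_h$. The Volterra map $h\mapsto g_h$ has a continuous kernel, so it is a bijection of $L^2(0,t)$. By Proposition 2, the field (\ref{F}) satisfies
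\begin{equation}\label{two}
[R(t,\eta),F]=i\langle\eta,\mathbf s\xi+a_t(h)\rangle,\qquad [Y(f'),F]=i\langle f',h\rangle .
\end{equation}

For $s\ge t$ the field $R(s,\eta)-R(t,\eta_{s-t})$ commutes with $\A_t$, so only $s=t$ matters in Definition 1. By (\ref{araki}), $\N_t$ is generated by the closed space $\mathcal R$ of the fields (\ref{F}) with $\mathbf s\xi+a_t(h)=0$. This gives the generators in (i). If $F\in\mathcal R$ commutes with all of $\mathcal R$, it commutes with every $Y(f')$. Then $h=0$, so $g=0$ and $\xi=0$, and $F=Y(f)$. By (\ref{two}), $Y(f)$ commutes with $\mathcal R$ exactly when $f\perp D_t$. A second application of (\ref{araki}) gives the centre. If $D_t=\{0\}$, then $\N_t=\B_t$, and otherwise $\N_t$ is not commutative. This proves (i).

Let $K$ be bounded. Then $K^\top\mathbf s=-\mathbf sK$, and so
\begin{equation}\label{inv}
\phi(K^\top)\,\mathbf s\Xi=\mathbf s\,\phi(-K)\Xi\subseteq\mathbf s\Xi
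\end{equation}
for every real power series $\phi$ with radius of convergence greater than $\|K\|$. In particular, the real polynomials $q$ with $q(K^\top)a\in\mathbf s\Xi$ form an ideal. It is zero if $n=\infty$, and is generated by $p$ otherwise. We have
\[
a_t(h)=\phi_h(K^\top)a,\qquad \phi_h(x)=\int_0^th(r)e^{(t-r)x}\,\dd r .
\]
Let $0\neq h\in D_t$. The entire function $\phi_h$ is not zero, so $\phi_h=q\phi$, where $q$ is a nonzero real polynomial and $\phi$ has no zeros in the disc $|x|\le\|K\|$. Applying (\ref{inv}) to $1/\phi$ gives $q(K^\top)a\in\mathbf s\Xi$. Hence $n<\infty$, and $\phi_h/p$ is entire. Conversely, if $n<\infty$ and $\phi_h/p$ is entire, then $h\in D_t$ by (\ref{inv}).

Thus $D_t=\{0\}$ for $n=\infty$. For $n<\infty$, the space $D_t$ is the annihilator of the functions $(t-r)^je^{(t-r)x}$, where $x$ is a root of $p$ of multiplicity greater than $j$. These functions span the solutions of $p(-\dd/\dd r)f=0$. Theorem 1 is proved.

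\medskip\noindent\textbf{Example.} Let $\Xi$ be the complex space $L^2(E)$, regarded as a real space, where $E\subseteq\mathbf R$ is an interval of frequencies. Let $T_t$ and $\mathbf s$ be multiplication by $e^{i\omega t}$ and $i\sigma(\omega)$, with $0<\sigma\le2$ almost everywhere. This is a Bose field with occupation numbers $1/\sigma-1/2$. Writing $\widetilde h(\omega)=\int_0^th(r)e^{i\omega r}\dd r$, we have
\[
D_t=\Big\{h\ \Big|\ \int_E|\widetilde h|^2|a|^2\sigma^{-2}\,\dd\omega<\infty\Big\}.
\]

First take $E=(0,1)$ and $a=1$, so that $K$ is bounded. For the thermal state, $\sigma=2\tanh(\omega/2)$, we find $p(x)=x$, and the centre is generated by $Y(t)$ alone. For $\sigma=e^{-1/\omega}$ we find $n=\infty$, and the observation is unique at all times.

Next take $E=\mathbf R$ and $a=(1+\omega^2)^{-1/2}$. If $\sigma=a$, then $a\notin\mathbf s\Xi$, but $D_t=L^2(0,t)$ and the centre is trivial. Now let $\Lambda=-\Lambda$ be a nonempty locally finite set, and put $\sigma=\min\{1,\mathrm{dist}(\omega,\Lambda)\}$. If $\widetilde h$ is nonzero at a point of $\Lambda$, the integral diverges there. If $\widetilde h$ vanishes on $\Lambda$, then $\widetilde h/\sigma$ is bounded, since $\widetilde h$ is bounded and Lipschitz, and the integral converges. Hence $\Z_t$ is generated by the Fourier coefficients
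\[
\int_0^t\cos\lambda r\,\dd Y(r),\qquad\int_0^t\sin\lambda r\,\dd Y(r),\qquad\lambda\in\Lambda .
\]
The observation is unique exactly when the exponentials $e^{i\lambda r}$, $\lambda\in\Lambda$, are complete in the square-integrable functions on $(0,t)$. By the Beurling--Malliavin theorem \cite{BM} they are complete for $t<2\pi d(\Lambda)$ and incomplete for $t>2\pi d(\Lambda)$, where $d(\Lambda)$ is the Beurling--Malliavin density. For $\Lambda=\mathbf Z$ the observation is unique on $[0,t]$ if and only if $t\le2\pi$. In particular, the boundedness of $K$ cannot be omitted from (ii).

\section{Quantum diffusion of a spin lattice}

\noindent\textbf{4.1. Observables at infinity.} Let $\mathfrak A$ be the $C^*$-algebra of spins $\frac12$ on $\mathbf Z^d$, with translations $\tau_x$, raising and lowering operators $\sigma_x^\pm$, and $n_x=\sigma_x^+\sigma_x^-$. Let $\{H_\Lambda\}$ be a uniformly bounded self-adjoint interaction of finite range, and let $\{a_x\}$ be a bounded real function. On local observables put
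\[
\alpha=i\Big[\sum_xa_xn_x,\ \cdot\ \Big],\qquad \beta=i\Big[\sum_\Lambda H_\Lambda,\ \cdot\ \Big].
\]
For a continuous path $w$ define
\[
\theta_t(w)=\theta^0_t(w)\circ e^{-w_t\alpha},
\]
where $\theta^0(w)$ is the Heisenberg evolution of the time-dependent interaction $e^{-w_r\alpha}(H_\Lambda)$. This interaction has the same range and bound as $H$. By the Lieb--Robinson bounds \cite{NSY}, $\theta_t^0(w)X$ is, for local $X$, the norm limit of the finite-volume evolutions. The convergence is uniform in $w$, in bounded $t$, and over interactions with a given range and bound.

Let $\varphi_\varrho$ be the product state with $\varphi_\varrho(n_x)=\varrho$ and $\varphi_\varrho(\sigma_x^\pm)=0$. We assume that $0<\varrho<1$, and that either $\varrho=\frac12$ or every $H_\Lambda$ commutes with $\sum_{x\in\Lambda}n_x$. Then $\varphi_\varrho$ is invariant under $\theta_t(w)$. Hence $\theta$ extends to a random evolution of the factor $\A$ generated by $\mathfrak A$ in the representation of $\varphi_\varrho$. By the ordinary Ito formula it corresponds to $\alpha,\beta$ on the local observables. The factor is of type II$_1$ for $\varrho=\frac12$, and is a Powers factor of type III otherwise. The measured observable $G=G^*\in\A$ is arbitrary; it may, for example, be one component of a single spin.

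A system $(a^\infty,H^\infty)$ is called a \emph{limit at infinity} of $(a,H)$ if, for some sequence $x_k\to\infty$, the translates of $(a,H)$ by $-x_k$ converge to it term by term. A periodic system is its own limit at infinity.

\medskip\noindent\textbf{Proposition 3.} Let $\theta^\infty$ be the random evolution of a limit at infinity, and let $\CC_t^\infty\subseteq\W_t$ be the algebra of functions of $\theta^\infty_t(w)$. Then $\CC^\infty_t$ commutes with $\M_t$. If $(a,H)$ is periodic, then
\begin{equation}\label{per}
\N_t=V_t\big(I\otimes(\CC_t'\cap B(\F_t))\big)V_t^*,\qquad \Z_t=V_t\CC_tV_t^* .
\end{equation}

\textsc{Proof.} Realise $\mathrm H$ as the tensor product over $\mathbf Z^d$ of the spaces $\mathbf C^2\otimes\mathbf C^2$, along the product $\psi$ of the vectors $\sqrt\varrho\,|{\uparrow\uparrow}\rangle+\sqrt{1-\varrho}\,|{\downarrow\downarrow}\rangle$. The algebra $\A$ acts on the first components. Let $X\in\mathfrak A$ be local, and let $X'\in\A'$ be a local operator on the second components. The operators
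\[
\theta_t(w)(\tau_{x_k}X)\cdot\tau_{x_k}X'=\tau_{x_k}\big(\theta_t^{(k)}(w)(X)\,X'\big),
\]
acting in $\mathrm H\otimes\F$, commute with $\M_t$. Here $\theta^{(k)}$ is the evolution of the translated system, and $\theta^{(k)}_t(w)X\to\theta_t^\infty(w)X$ in norm.

For any quasi-local operator $Q$ of the doubled lattice, $\tau_{x_k}Q$ converges weakly to $(\psi|Q\psi)I$, because $\psi$ is a homogeneous product vector. By dominated convergence, the operators above converge weakly in $\mathrm H\otimes\F$ to multiplication by
\[
c(w)=\big(\psi\mid X'\,\theta_t^\infty(w)(X)\,\psi\big).
\]
Hence $c$ commutes with $\M_t$. Since $0<\varrho<1$, the vectors $X'\psi$ are dense and $\psi$ is separating for $\A$. The functionals $(\psi|X'\cdot\psi)$ are therefore total in $\A_*$, and the functions $c$ generate $\CC^\infty_t$. In the periodic case we obtain $\M_t\subseteq\CC_t'$, and (\ref{per}) follows from (\ref{comm}). The proposition is proved.

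\medskip\noindent\textbf{4.2. The recovery of the path.} It remains to decide whether the single automorphism $\theta_t(w)$ determines $w|[0,t]$. Let $\Omega^0_t$ be the set of paths for which
\begin{equation}\label{osc}
\sup_{N\ge1}\ \sum_{n=0}^{N-1}\mathrm{osc}\big(w;[nt/N,(n+1)t/N]\big)^2<\infty ,
\end{equation}
where osc is the difference between the maximum and the minimum. This Borel set has full measure (Appendix 1). The following lemma is proved in Appendices 2--4.

\medskip\noindent\textbf{Lemma 1.} Let $A,B_0,B_+,B_-$ be complex square matrices, with $B_+$ and $B_-$ diagonalisable, and let $B(z)=zB_++B_0+z^{-1}B_-$. Define $u_s(z;w)=e^{w_sA}v_s$ by
\begin{equation}\label{matrix}
\dot v_s=e^{-w_sA}B(z)e^{w_sA}v_s,\qquad v_0=1 .
\end{equation}
Suppose that $w,w'\in\Omega^0_t$, and that $u_t(z;w')=\pm u_t(z;w)$ for all $|z|=1$, with a fixed sign. Then, for every $s\le t$, the matrix
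\[
P_s(z)=u_s(z;w')\,u_s(z;w)^{-1}
\]
does not depend on $z$.

\medskip
We apply it to the formal Hamiltonian
\begin{equation}\label{ham}
H=\sum_{|x-y|=1}J_{xy}\sigma_x^+\sigma_y^-+\sum_xb_xn_x+\sum_\Lambda\Phi_\Lambda,\qquad J_{xy}=\overline{J_{yx}}\ne0,\quad b_x\in\mathbf R .
\end{equation}
Here $\Phi$ is any self-adjoint interaction of finite range such that $\Phi_\Lambda$ commutes with $\sum_{x\in\Lambda}n_x$ and annihilates the states with at most one up spin in $\Lambda$. The Heisenberg Hamiltonian
\[
J\sum_{\langle x,y\rangle}\big(\sigma_x^1\sigma_y^1+\sigma_x^2\sigma_y^2+\Delta\,\sigma_x^3\sigma_y^3\big),\qquad J\ne0,
\]
has this form up to a constant, for every real $\Delta$.

\begin{theorem}
Let the Hamiltonian (\ref{ham}) and the function $a$ be periodic on $\mathbf Z^d$, let $0<\varrho<1$, and let $G=G^*\in\A$.

{\rm(i)} If $a$ is not constant, then $\N_t=\B_t$ for every $t>0$.

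{\rm(ii)} If $a_x=a_0$ for all $x$, then $\Z_t$ is generated by $e^{ia_0Y(t)}$, and the observation is not unique on any interval.
\end{theorem}

\textsc{Proof.} In case (ii) the groups generated by $\alpha$ and $\beta$ commute, and $\theta_t(w)=e^{t\beta}\circ e^{-w_t\alpha}$. Since $e^{-w_t\alpha}\sigma_x^-=e^{ia_0w_t}\sigma_x^-$, the algebra $\CC_t$ is generated by $e^{ia_0w_t}$. The assertion follows from (\ref{per}).

In case (i) it suffices, by (\ref{per}), to prove that paths $w,w'\in\Omega^0_t$ with $\theta_t(w)=\theta_t(w')$ coincide on $[0,t]$. Let $\mathsf h$ be the operator in $\ell^2(\mathbf Z^d)$ with off-diagonal entries $J_{xy}$ and diagonal entries $b_x$, and regard $a$ as a diagonal operator. Put $u_s=e^{iw_sa}v_s$, where
\[
\dot v_s=-i\mathsf h_sv_s,\qquad v_0=1,\qquad \mathsf h_s=e^{-iw_sa}\,\mathsf h\,e^{iw_sa},
\]
and define $u_s',v_s',\mathsf h'_s$ in the same way from $w'$. In a finite volume the evolution fixes the vector with all spins down, and acts on the states with one up spin by the finite-volume version of $u_t$. Passing to the limit, we obtain
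\[
u_t(x,y)=\varphi_0\big(\theta_t(w)(\sigma_x^-)\,\sigma_y^+\big),
\]
where $\varphi_0$ is the state with all spins down. It is not a normal state of $\A$, but we only need it on $\mathfrak A$. The algebra $\mathfrak A$ is faithfully represented, so the two automorphisms agree on it. Thus $u_t=u_t'$.

Let $L\mathbf Z^d$ be a lattice of periods. A periodic kernel $k(x,y)$ with summable rows has the Bloch symbol
\[
(k(z)\phi)(x)=\sum_yk(x,y)\,z^{y-x}\phi(y),\qquad z\in\mathbf T^d,
\]
which acts in the finite-dimensional space of periodic functions $\phi$. The symbol map is a homomorphism, and its domain is a Banach algebra containing $a$, $\mathsf h$, $u_s$ and $u_s^{-1}$. We have
\[
\mathsf h(z)=b+\sum_{j=1}^d\big(z_jS_j^++z_j^{-1}S_j^-\big),\qquad (S_j^\pm\phi)(x)=J_{x,x\pm e_j}\phi(x\pm e_j).
\]
The matrix $(S_j^\pm)^L$ is diagonal and invertible. Hence $S_j^\pm$ is annihilated by a polynomial with simple roots, and is diagonalisable.

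Fix all the coordinates of $z$ except one. Lemma 1, with $A=ia$ and $B=-i\mathsf h(z)$, shows that the symbol of $P_s=u_s'u_s^{-1}$ does not depend on the remaining coordinate. The symbol is therefore constant on $\mathbf T^d$, which means that $P_s(x,y)=0$ for $x\ne y$.

It follows that $Q_s=v_s'v_s^{-1}=e^{-iw_s'a}P_se^{iw_sa}$ is diagonal. It satisfies
\[
i\dot Q_s=\mathsf h_s'Q_s-Q_s\mathsf h_s,\qquad Q_0=1 .
\]
The operators $\mathsf h_s$ and $\mathsf h'_s$ have the same diagonal $b$, so the diagonal of the right-hand side is zero. Hence $Q_s=1$, and then $\mathsf h_s'=\mathsf h_s$. Since $a$ is not constant, there are neighbours $x,y$ with $a_x\neq a_y$. As $J_{xy}\ne0$, we obtain
\[
(w_s'-w_s)(a_x-a_y)\in2\pi\mathbf Z,\qquad s\le t .
\]
The paths are continuous and start from zero, so $w'_s=w_s$. Theorem 2 is proved.

\medskip
In a finite volume, and also in the representation with $\varrho=0$, the same Hamiltonian gives $\N_t\simeq B(\F_t)$ by Proposition 1. Thus uniqueness requires both infinite volume and a nonzero density. It does not require periodicity.

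\medskip\noindent\textbf{Corollary 1.} If a system of Section 4.1 has a limit at infinity which satisfies the assumptions of Theorem 2(i), its observation is unique at all times. This holds almost surely for the Heisenberg magnet when the $a_x$ are independent, identically distributed, bounded and not almost surely constant.

\medskip
\textsc{Proof.} The proof of Theorem 2 gives $\CC_t^\infty=\W_t$. Propositions 3 and 1 then give $\M_t=\W_t$. In the random case, choose two points in the support of the distribution and arrange them in a chessboard pattern. On a cube of side $k$ this pattern occurs, to within $1/k$, with positive probability. Almost surely it so occurs in infinitely many disjoint cubes for every $k$, and hence it is a limit at infinity.

\medskip\noindent\textbf{Corollary 2.} An injective factor with separable predual carries a diffusion (\ref{sol}) whose observation is unique at all times if and only if it is not of type I.

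\medskip
\textsc{Proof.} Type I is excluded by Proposition 1. By the classification of injective factors \cite{Co,Ha}, any other such factor $\A$ is isomorphic to $\A\vt\A_0$, where $\A_0$ is the hyperfinite II$_1$ factor. Take on $\A_0$ an evolution $\theta$ from Theorem 2(i) with $\varrho=\frac12$. Since $\A$ is a factor, the evolution $\mathrm{id}\otimes\theta$ has the same algebra $\M_t=\W_t$.

\medskip\noindent\textbf{Example.} A uniform field can also force the observation, if the interaction does not conserve the magnetisation. Let $d=1$, $\varrho=\frac12$ and $a_x=1$, and consider the XY chain
\[
H=\sum_x\big(J_1\sigma_x^1\sigma_{x+1}^1+J_2\sigma_x^2\sigma_{x+1}^2\big),\qquad J_1J_2\ne0 .
\]
The Jordan--Wigner transformation identifies the even part of $\mathfrak A$ with the even algebra of Majorana operators $c_x^1,c_x^2$, on which
\begin{align*}
\alpha(c_x^1)&=-c_x^2,&\beta(c_x^1)&=2J_1c^2_{x-1}+2J_2c^2_{x+1},\\
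\alpha(c_x^2)&=c_x^1,&\beta(c_x^2)&=-2J_1c^1_{x+1}-2J_2c^1_{x-1}.
\end{align*}
On the even part, $\theta_t(w)$ is the Bogoliubov automorphism whose symbol is the matrix $u_t(z;w)$ of Lemma 1, with $B_0=0$ and
\[
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
B_+=2\begin{pmatrix}0&J_2\\-J_1&0\end{pmatrix},\qquad
B_-=2\begin{pmatrix}0&J_1\\-J_2&0\end{pmatrix}.
\]
The matrices $B_\pm$ are diagonalisable, since $B_\pm^2=-4J_1J_2\neq0$. The action on quadratic elements determines a Bogoliubov transformation up to one overall sign. So if $\theta_t(w)=\theta_t(w')$ with $w,w'\in\Omega_t^0$, Lemma 1 shows that $Q_s=v_s'v_s^{-1}$ does not depend on $z$.

Now compare the powers of $z$ in the differential equation for $Q_s$. The constant term gives $\dot Q_s=0$, and then the coefficient of $z$ shows that the rotation $e^{(w_s'-w_s)A}$ commutes with $B_+$. If $J_1\ne J_2$, this means $w_s'-w_s\in\pi\mathbf Z$, and so $w'=w$ on $[0,t]$. If $J_1=J_2$, Theorem 2(ii) applies. By (\ref{per}), the observation of the chain is unique if and only if $J_1\ne J_2$.

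For the Ising chain, where one of $J_1,J_2$ vanishes, the matrices $B_\pm$ are nilpotent and Lemma 1 does not apply. We leave this case open.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent\textbf{1.} Let us show that (\ref{osc}) holds almost surely. For $N=2^k$ the sum has $N$ independent terms. By Brownian scaling its mean is independent of $N$ and its variance is $O(1/N)$. By Chebyshev's inequality and the Borel--Cantelli lemma, these sums are almost surely bounded in $k$. If $2^k\le N<2^{k+1}$, every interval of the $N$-th partition is covered by at most two adjacent intervals of the $2^k$-th partition, and each of the latter is used at most four times. The $N$-th sum is therefore at most eight times the $2^k$-th.

\medskip\noindent\textbf{2.} We turn to Lemma 1. The matrix $P_s(z)$ is holomorphic for $z\ne0$, so $P_0(z)=1$ and $P_t(z)=\pm1$ for all $z\ne0$. Choose a basis in which $B_+$ is diagonal, with entries $\lambda_j$, and let $|\cdot|$ be the Hilbert--Schmidt norm in this basis. Fix a ray from the origin on which
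\[
\mathrm{Re}\,z(\lambda_j-\lambda_k)\ne0\quad\text{whenever }\lambda_j\ne\lambda_k .
\]
Only finitely many rays are excluded. We shall prove that $P_s(z)$ is bounded as $z\to\infty$ on this ray.

Split any matrix as $P=P^++P^0+P^-$, assigning the entry $(j,k)$ according to the sign of $\mathrm{Re}\,z(\lambda_j-\lambda_k)$. Then $P^0$ is the block-diagonal part with respect to the eigenspaces of $B_+$. For large $|z|$ choose an integer $N$ and a step $\ell=t/N$ with $c_0\le\ell|z|\le2c_0$. The constant $c_0$ is taken so large that the map $MP=e^{\ell zB_+}Pe^{-\ell zB_+}$ satisfies
\begin{equation}\label{hyp}
|MP^-|\le\tfrac12|P^-|,\qquad MP^0=P^0,\qquad |M^{-1}P^+|\le\tfrac12|P^+| .
\end{equation}
For $0\le n<N$ let $\epsilon_n$ be the sum of $\ell$ and the oscillations of $w$ and $w'$ on $[n\ell,(n+1)\ell]$. By (\ref{osc}) and uniform continuity,
\begin{equation}\label{eps}
\sum_n\epsilon_n^2\le C,\qquad \max_n\epsilon_n\to0\quad(z\to\infty).
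\end{equation}
Here and below the constants may depend on the matrices, the paths, $t$ and the ray, but not on $z$ or $n$.

Put $y(r)=w_{n\ell+r}-w_{n\ell}$. By (\ref{matrix}), $u_{n\ell+r}u_{n\ell}^{-1}=e^{y(r)A}v(r)$ for $0\le r\le\ell$, where $v(0)=1$ and
\[
\dot v=e^{-yA}B(z)e^{yA}v=\big(zB_++zy(r)[B_+,A]+O(|z|\epsilon_n^2+1)\big)v .
\]
Since $\ell|z|$ is bounded, these propagators and their inverses are uniformly bounded. The Dyson series gives $u_{(n+1)\ell}u_{n\ell}^{-1}=e^{\ell zB_+}(1+F_n)$, where
\[
F_n=y(\ell)M^{-1}A+z\int_0^\ell y(r)\,e^{-rzB_+}[B_+,A]\,e^{rzB_+}\dd r+O(\epsilon_n^2+\ell).
\]
The block-diagonal part of $[B_+,A]$ is zero. Hence
\begin{equation}\label{step}
F_n=O(\epsilon_n),\qquad F_n^0=y(\ell)A^0+O(\epsilon_n^2+\ell).
\end{equation}
The same holds for $F_n'$ and $y'$, defined from $w'$.

\medskip\noindent\textbf{3.} Write $P_n$ for $P_{n\ell}(z)$, and put $q_n=|P_n^+|+|P_n^-|$. We have
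\[
P_{n+1}=M\big((1+F_n')P_n(1+F_n)^{-1}\big)=M(P_n+E_n),
\]
where $E_n=F_n'P_n-P_nF_n+O(\epsilon_n^2|P_n|)$. In particular $|E_n|\le C\epsilon_n|P_n|$. Iterate the equation for $P^-$ forwards from $P_0=1$, and the equation $P_n^+=M^{-1}P_{n+1}^+-E_n^+$ backwards from $P_N=\pm1$. The boundary terms vanish, because $P_0$ and $P_N$ are scalar. By (\ref{hyp}),
\begin{equation}\label{off}
q_n\le C\sum_{k=0}^{N-1}2^{-|n-k|}\epsilon_k|P_k| .
\end{equation}
For the block-diagonal part, (\ref{step}) gives
\[
P^0_{n+1}=P_n^0+y'(\ell)A^0P_n^0-y(\ell)P_n^0A^0+O\big((\epsilon_n^2+\ell)|P_n|+\epsilon_nq_n\big).
\]
The two terms of first order cancel in the increments of $e^{-w'_{n\ell}A^0}P_n^0e^{w_{n\ell}A^0}$. The paths are bounded on $[0,t]$, so summing these increments gives
\begin{equation}\label{diag}
|P_n^0|\le C+C\sum_{k<n}\big((\epsilon_k^2+\ell)|P_k|+\epsilon_kq_k\big).
\end{equation}

Inequality (\ref{off}) involves later times, so we use a slowly varying weight in place of Gronwall's lemma. Put
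\[
\bar\epsilon_n=\sum_{k=0}^{N-1}(2/3)^{|n-k|}\epsilon_k,\qquad \delta_n=\bar\epsilon_n^{\,2}+\ell,\qquad \Sigma_n=\sum_{k<n}\delta_k .
\]
Then $\epsilon_n\le\bar\epsilon_n$. By (\ref{eps}) and Young's inequality, $\Sigma_N\le25\sum\epsilon_k^2+t\le C$, and $\max\bar\epsilon_n\to0$. For $\mu\ge1$ let
\[
m=\max_{0\le n\le N}e^{-\mu\Sigma_n}|P_n| .
\]
If $|z|$ is so large that $e^{\mu\delta_k}\le4/3$ for all $k$, then $|P_k|\le me^{\mu\Sigma_n}(4/3)^{|n-k|}$. Inequality (\ref{off}) now gives
\[
q_n\le C\bar\epsilon_n\,me^{\mu\Sigma_n}.
\]
Substitute this into (\ref{diag}) and use $\mu\delta_ke^{\mu\Sigma_k}\le e^{\mu\Sigma_{k+1}}-e^{\mu\Sigma_k}$. We obtain
\[
|P_n^0|\le C+Cm\sum_{k<n}\delta_ke^{\mu\Sigma_k}\le C+C\mu^{-1}me^{\mu\Sigma_n}.
\]
Consequently
\[
m\le C+C\big(\mu^{-1}+\max_n\bar\epsilon_n\big)m,
\]
with $C$ independent of $\mu$. Choose first $\mu$, and then $|z|$, so large that the coefficient of $m$ on the right is at most $\frac12$. Then $|P_n|\le2Ce^{\mu\Sigma_N}$, which is bounded in $z$. The propagators within one step and their inverses are bounded, so $P_s(z)$ is bounded on the part $|z|\ge1$ of the ray, uniformly in $s\le t$.

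\medskip\noindent\textbf{4.} Fix $s\le t$. Gronwall's lemma applied to (\ref{matrix}) gives $|P_s(z)|\le Ce^{C|z|}$ for all $|z|\ge1$. Divide this region into finitely many sectors of opening less than $\pi$ by rays which were not excluded. The entries of $P_s$ are bounded on the boundary of each sector, and by the Phragm\'en--Lindel\"of theorem they are bounded inside it. Thus $P_s$ is bounded for $|z|\ge1$. The substitution $z\mapsto1/z$ interchanges $B_+$ and $B_-$, and gives boundedness for $0<|z|\le1$. By Liouville's theorem $P_s(z)$ is constant. Lemma 1 is proved.

\end{document}
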